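# Multi-rate ensembles make off-policy linear Q-learning converge until the projected Bellman equation becomes ill-posed

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Q-learning and approximate value iteration (AVI) can both diverge on a problem whose projected Bellman equation (PBE) is well posed. We show how averaging closes this gap. We consider a finite MDP, linearly independent features, a fixed sampling distribution with full support, and the greedy target policy.

First, the PBE has exactly one solution for every reward and every discount factor up to $\gamma$ if and only if no AVI matrix of a greedy policy has a real eigenvalue in $[1,\infty)$. Second, under this condition alone and i.i.d. sampling, a large enough ensemble of linear Q-learners converges to the solution with probability one. The learners have geometrically spaced step-sizes and bootstrap from their mean. No contraction or joint spectral radius bound is assumed, and a version without tuning parameters has error $k^{-1/2+o(1)}$ after $k$ samples.

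Lastly, the condition is necessary for global asymptotic stability of the mean dynamics for all rewards and all bases of the feature space. The transient can be exponential in a condition number. In high dimension, no method that combines AVI updates linearly can avoid this.

## 1 Introduction

Value-based reinforcement learning rests on two procedures, Q-learning (Watkins and Dayan, 1992) and approximate value iteration (AVI). With linear function approximation, both try to solve the projected Bellman equation (PBE). This raises two questions: does the equation have a unique solution, and can an iteration find it?

Lim and Lee (2025) treat the two questions together. They give one sufficient condition for Q-learning, based on matrices with a strictly negatively row dominating diagonal (SNRDD), and another for AVI, based on the infinity norm. They show that either algorithm can converge while the other fails. They also stress an obstacle specific to control. The greedy policy changes during learning, so stability of each policy separately does not give convergence. Their conditions, like the joint spectral radius conditions that followed, therefore control all policies with one norm.

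That requirement is much stronger than solvability of the equation. This paper asks whether it is needed by every algorithm built from ordinary Q-learning increments.

It is not. Run $N$ linear Q-learners on the same samples, give learner $j$ the step-size $2^{-j}\alpha_k$, and compute the bootstrap target from the mean of the learners. For large $N$, this ensemble converges at every discount factor below the first one at which the PBE loses existence or uniqueness. Our contributions, all for a fixed sampling distribution and the greedy target policy, are as follows.

1. A necessary and sufficient condition for existence and uniqueness of solutions (Theorem 3.2).
   - The PBE is uniquely solvable for all rewards and all discount factors in $[0,\gamma]$ exactly when no AVI matrix of a greedy policy has a real eigenvalue in $[1,\infty)$.
   - A parallel condition on the temporal difference (TD) matrices characterizes unique solvability of the regularized PBE for all rewards and all regularization levels.

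2. Convergence under these conditions alone, with i.i.d. samples (Theorems 4.2 and 4.3). This is the main result.
   - Under the first condition, a large enough ensemble converges to the solution of the PBE with probability one. Under the second, a regularized ensemble converges to the same, unregularized, solution.
   - In particular, one of the two converges whenever each greedy policy can be evaluated stably by AVI, or each can be evaluated stably by TD-learning.
   - With a slowly growing ensemble, one schedule works for all such problems and has error $k^{-1/2+o(1)}$.

3. Converse results and examples (Sections 5 and 6).
   - The conditions characterize global asymptotic stability of the mean dynamics for all rewards. For the first ensemble, this is stability in every basis of the feature space.
   - If the first condition fails, no convex averaging of AVI updates is asymptotically stable for all rewards.
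   - Our bounds are exponential in a condition number. A lower bound shows that this dependence is unavoidable, in high dimension, for linear combinations of AVI updates.

**Related Works:** Melo et al. (2008), Chen et al. (2022) and Lim and Lee (2025) prove convergence of linear Q-learning with a Lyapunov function that serves all policies. The closest recent results use the joint spectral radius. Lee and Lim (2026) treat linear Q-learning and AVI in this way, and Lee (2026a,b) treats periodic, soft and geometrically averaged target updates. Our conditions involve one policy at a time, and they allow even the individual matrices to be unstable. For a single policy, exact conditions for the standard methods are given by Perdomo et al. (2023) and Wu et al. (2025).

Strong regularization gives convergence, but changes the equation being solved (Zhang et al., 2021; Lim and Lee, 2024; Yang et al., 2026). Suitable adaptive behavior policies give boundedness, but not uniqueness (Meyn, 2024; Mehta and Meyn, 2026). Greedy-GQ (Maei et al., 2010) seeks stationary points of a nonconvex loss, and Zap Q-learning (Devraj and Meyn, 2017) follows a Newton flow. These two methods use transposed or inverted estimates of the TD matrix. Our sampled algorithms use neither.

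Several ingredients come from earlier work. Bootstrapping from an ensemble mean appears in Anschel et al. (2017), with equal step-sizes and for variance reduction. Variables with geometrically spaced time scales model synaptic memory in Benna and Fusi (2016), and Kaplanis et al. (2018) use them against forgetting in reinforcement learning. Our degree argument is classical for piecewise linear maps (Schramm, 1980; Scholtes, 2012). Our stability proof combines continuation in a parameter, which Gaponenko (1986) implements by nested iterations, with the change of variables of singular perturbation theory (Kokotović et al., 1986). The new point is that one loop, with a fixed ratio of two between time scales, is globally stable without monotonicity or contraction.

## 2 Preliminaries

### 2.1 Markov decision process (MDP)

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal P$, a reward function $r:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$, and a discount factor $\gamma\in(0,1)$. Let $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ be the transition matrix, $R$ the vector of expected rewards, and $Q^*$ the optimal $Q$-function. For a deterministic policy $\pi$, the matrix $\Pi_\pi$ is defined by $(\Pi_\pi Q)(s)=Q(s,\pi(s))$.

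### 2.2 Linear function approximation of $Q$-function

The feature matrix $\Phi$ has rows $\phi(s,a)^\top$, with $\phi(s,a)\in\mathbb R^p$. State-action pairs are drawn from a distribution $d$, and $D=\operatorname{diag}(d)$. We assume the following throughout.

**Assumption 2.1.** The matrix $\Phi$ has full column rank. The distribution $d$ is fixed and has positive entries.

Then $G:=\Phi^\top D\Phi$ is positive definite. The *TD matrix* and the *AVI matrix* of $\pi$ are

$$T_\pi:=\gamma\Phi^\top DP\Pi_\pi\Phi-G,\qquad A_\pi:=\gamma G^{-1}\Phi^\top DP\Pi_\pi\Phi=I+G^{-1}T_\pi .$$

Let $\mathcal C_\pi$ be the closed convex cone of parameters $\theta$ for which $\pi$ is greedy with respect to $\Phi\theta$. We call $\pi$ a *greedy policy* if $\mathcal C_\pi$ has nonempty interior, and write $\Omega_\Phi$ for the set of such policies. Their cones cover $\mathbb R^p$. The PBE is

$$F(\theta)=0,\qquad\text{where } F(\theta):=\Phi^\top DR+T_\pi\theta\ \text{ for }\theta\in\mathcal C_\pi. \tag{1}$$

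The map $F$ is well defined and continuous. For $\eta\ge0$, the regularized PBE is

$$F(\theta)-\eta\theta=0. \tag{2}$$

For a symmetric positive definite matrix $M$, put

$$H_M(\theta):=\theta+M^{-1}F(\theta).$$

The fixed points of $H_M$ are the solutions of (1). AVI is the iteration $\theta_{k+1}=H_G(\theta_k)$. The ordinary differential equation (ODE) of linear Q-learning is $\dot\theta=F(\theta)$.

## 3 Projected Bellman equation

Section 3.1 characterizes unique solvability. Section 3.2 compares the resulting conditions with earlier ones.

### 3.1 Real eigenvalues determine existence and uniqueness of solutions to (1)

**Definition 3.1.**

- *Condition (A)* holds if no $A_\pi$ with $\pi\in\Omega_\Phi$ has a real eigenvalue in $[1,\infty)$.
- *Condition (T)* holds if no $T_\pi$ with $\pi\in\Omega_\Phi$ has a real eigenvalue in $[0,\infty)$.

Neither condition depends on the reward or restricts the non-real eigenvalues.

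**Theorem 3.2.**

1. Condition (A) holds if and only if, for every reward function and every discount factor $\gamma'\in[0,\gamma]$, the PBE with discount factor $\gamma'$ has exactly one solution.
2. Condition (T) holds if and only if, for every reward function and every $\eta\ge0$, equation (2) has exactly one solution.

The proof is given in Appendix D.1.

**Remark 3.3.** The matrices $A_\pi/\gamma$ do not depend on $\gamma$. Let $1/\gamma^*$ be their largest positive real eigenvalue over $\pi\in\Omega_\Phi$, with $\gamma^*=\infty$ if there is none. Then (A) says that $\gamma<\gamma^*$. If $\gamma^*<1$, it is the smallest discount factor at which the PBE fails to be uniquely solvable for some reward.

**Remark 3.4.** If $Q^*=\Phi\theta^\circ$ for some $\theta^\circ$, then $\theta^\circ$ solves (1). Under either condition it is the only solution, so the algorithms below recover $Q^*$.

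### 3.2 Discussion on conditions (A), (T) and SNRDD

We abbreviate "globally asymptotically stable" to GAS.

**Proposition 3.5.**

1. If AVI has a GAS fixed point for every reward, then each $A_\pi$ with $\pi\in\Omega_\Phi$ has spectral radius less than one. The latter property implies (A).
2. If the ODE of linear Q-learning has a GAS equilibrium for every reward, then each $T_\pi$ with $\pi\in\Omega_\Phi$ is Hurwitz. The latter property implies (T).

The proof is given in Appendix D.2. Thus any reward-independent condition that makes one of the two standard algorithms GAS implies (A) or (T). In our setting this covers SNRDD, the infinity norm conditions of Lim and Lee (2025), and the joint spectral radius conditions for these two algorithms. The examples in Section 6 show that (A) and (T) are strictly weaker.

**Remark 3.6.** Lim and Lee (2025) point out that separate spectral radius bounds do not provide the common norm that their existence argument needs. For a fixed distribution and the greedy target policy, Theorem 3.2 shows that separate bounds nevertheless give existence and uniqueness.

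## 4 Convergence of ensemble Q-learning

At step $k$ we observe an independent sample $(s_k,a_k)\sim d$, $s_k'\sim\mathcal P(\cdot\mid s_k,a_k)$, $r_k=r(s_k,a_k,s_k')$. Write $\phi_k=\phi(s_k,a_k)$. We keep $N$ parameter vectors $\theta^{(1)}_k,\dots,\theta^{(N)}_k$. Their mean and their common target are

$$\bar\theta_k:=\frac1N\sum_{j=1}^N\theta^{(j)}_k,\qquad Y_k:=r_k+\gamma\max_{a\in\mathcal A}\phi(s_k',a)^\top\bar\theta_k .$$

*Ensemble Q-learning* is the update

$$\theta^{(j)}_{k+1}=\theta^{(j)}_k+2^{-j}\alpha_k\,\phi_k\big(Y_k-\phi_k^\top\theta^{(j)}_k\big). \tag{3}$$

*Regularized ensemble Q-learning* is the update

$$\theta^{(j)}_{k+1}=\theta^{(j)}_k+2^{-j}\alpha_k\Big(\phi_k\big(Y_k-\phi_k^\top\bar\theta_k\big)-\big(\theta^{(j)}_k-\bar\theta_k\big)\Big). \tag{4}$$

The regularizer in (4) pulls toward the mean rather than the origin, so it introduces no bias. Each update costs $O(Np)$ operations and one maximization over actions. The unequal step-sizes are essential: with equal step-sizes, $\bar\theta_k$ would follow ordinary linear Q-learning.

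### 4.1 Stochastic approximation and ODE approach

Let $M=G$ for (3) and $M=I$ for (4). Both recursions are stochastic approximation schemes for

$$\dot\theta^{(j)}=2^{-j}M\big(H_M(\bar\theta)-\theta^{(j)}\big),\qquad j=1,\dots,N. \tag{5}$$

On $\mathcal C_\pi$, the linear part of $H_M$ is $B_\pi:=I+M^{-1}T_\pi$. Assume (A) when $M=G$ and (T) when $M=I$. Then the following constants are finite:

$$L:=\max_{\pi\in\Omega_\Phi,\ t\in[0,1]}\|(I-tB_\pi)^{-1}\|,\qquad \Lambda:=\max_{\pi\in\Omega_\Phi}\|B_\pi\|,\qquad K:=\max\{1,L\Lambda\}.$$

We call $K$ the *condition number*, and set

$$N_0:=K\Big(56+2\log_2\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}\Big).$$

None of these constants depends on the reward. Let $\theta^*$ be the unique solution of (1).

**Lemma 4.1.** Assume (A) if $M=G$ and (T) if $M=I$, and let $N\ge N_0$. Then every solution of (5) satisfies

$$\max_j\|\theta^{(j)}(t)-\theta^*\|\le N2^N\exp\!\big(-2^{-N-2}\lambda_{\min}(M)\,t\big)\max_j\|\theta^{(j)}(0)-\theta^*\| .$$

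The proof is given in Appendix D.3 and rests on Lemma B.2.

The idea is simplest when $M=G=I$. On the time scale of learner $n$, the slower learners are nearly frozen and act like a change of reward. Only a fraction $n/N$ of the ensemble responds to the target. The first $n$ learners therefore face a PBE with discount factor $n\gamma/N$, which has a unique solution by Theorem 3.2.

We measure the error of learner $n$ from this partial solution. Each learner has weight $1/N$, so the errors interact weakly. With suitable weights, the inequalities they satisfy have a negative dominant diagonal. In this sense, a condition of SNRDD type holds across learners even when it fails across features.

### 4.2 Analysis of the algorithms

**Theorem 4.2 (Fixed ensemble).** Let $\alpha_k\in(0,1]$ be deterministic, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. For every reward and every initialization, the following hold.

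1. If (A) holds and $N\ge N_0$ with $M=G$, then every learner in (3) converges to $\theta^*$ with probability one.
2. If (T) holds and $N\ge N_0$ with $M=I$, then every learner in (4) converges to $\theta^*$ with probability one.

The proof is given in Appendix D.3.

The number $N_0$ depends on the unknown transition kernel. To remove this dependence, we let the ensemble grow. Stage $n=1,2,\dots$ uses $2^n$ samples, $N_n=\lceil\sqrt n\,\rceil$ learners, and the constant step-size $\alpha=4^{N_n}2^{-n}$. All learners start a stage at the final mean of the previous stage. This is Algorithm 1 in Appendix F.

**Theorem 4.3 (No tuning parameters).** Run Algorithm 1 with update (3) under (A), or with update (4) under (T). There is a constant $C$, depending on the MDP, $\Phi$, $d$ and the initial point, such that

$$\mathbb E\|\bar\theta_k-\theta^*\|^2\le \frac{\exp(C\sqrt{\log k})}{k}\qquad\text{for all }k\ge2 .$$

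Moreover, $\|\bar\theta_k-\theta^*\|\le k^{-1/2+o(1)}$ with probability one.

The proof is given in Appendix D.4.

**Remark 4.4.** With update (3), Algorithm 1 is a single model-free algorithm that converges for every problem with $\gamma<\gamma^*$. It stores $O(p\sqrt{\log k})$ numbers. The constant $C$ can be very large, so the theorem does not claim practical efficiency.

## 5 Approximate value iteration and Q-learning

The same construction applies to AVI. *Ensemble AVI* keeps $N$ soft targets and applies the AVI map to their mean:

$$\theta^{(j)}_{k+1}=(1-2^{-j})\,\theta^{(j)}_k+2^{-j}H_G(\bar\theta_k). \tag{6}$$

**Theorem 5.1.** Assume (A), let $K$ be the condition number for $M=G$, and let $N\ge56K$. Then (6) satisfies

$$\max_j\|\theta^{(j)}_k-\theta^*\|\le N2^N(1-2^{-N-2})^k\max_j\|\theta^{(j)}_0-\theta^*\| .$$

Ordinary AVI and Q-learning converge on different classes of problems. Their ensemble versions are governed by one condition, which is a property of the equation.

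**Theorem 5.2.** The following are equivalent.

1. The PBE has exactly one solution for every reward and every discount factor in $[0,\gamma]$.
2. There is an $N$ such that (6) has a GAS fixed point for every reward.
3. For every feature matrix $\Phi S$ with $S$ invertible, there is an $N$ such that the ODE of (3) has a GAS equilibrium for every reward.

Likewise, (T) holds if and only if there is an $N$ such that the ODE of (4) has a GAS equilibrium for every reward.

The proofs of both theorems are given in Appendix D.5.

**Remark 5.3.** The change of basis in item 3 is needed only for multiple eigenvalues. Suppose some $A_\pi$ with $\pi\in\Omega_\Phi$ has a real eigenvalue in $[1,\infty)$ of odd algebraic multiplicity. Then, by Lemma B.3, stability fails in the given basis for some reward and all large $N$. All our converse statements concern the mean dynamics, not the sampled iterates.

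## 6 Pathological behavior and the limits of averaging

**The standard algorithms fail on well-posed problems:** Appendix E contains three MDPs that satisfy both (A) and (T), so that Theorems 4.2, 4.3 and 5.1 apply.

- In Example E.2, every AVI matrix has spectral radius $0.9$, but AVI diverges.
- In Example E.3, every TD matrix is Hurwitz, but the ODE of linear Q-learning is unstable.
- In Example E.4, both standard algorithms are unstable from an arbitrarily small discount factor onward, although $\gamma^*=\infty$.

**No averaging scheme goes beyond (A):** Consider any sequence with

$$\theta_{k+1}\in\operatorname{conv}\{\theta_0,H_G(\theta_0),\dots,H_G(\theta_k)\}. \tag{7}$$

The weights may depend on time and on the problem. This includes AVI, damped AVI, and the mean in (6) started from a common point.

**Proposition 6.1.** Suppose (A) fails. Then there are a reward, a solution $\theta^*$ of (1), a neighborhood $\mathcal U$ of $\theta^*$, and points $\theta_0$ arbitrarily close to $\theta^*$, from which no sequence satisfying (7) converges to $\theta^*$ while staying in $\mathcal U$.

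**Exponential dependence on the condition number is necessary:** By Theorem 5.1 with $N=\lceil56K\rceil$, ensemble AVI halves the error within $2^{O(K)}$ iterations, in every dimension. This is optimal up to the constant in the exponent, even if signed weights are allowed.

**Proposition 6.2.** Let $\bar K\ge12$, $n\ge1$ and $\gamma\in(0,1)$. There is a problem with one action that satisfies (A), has $G$ equal to a multiple of $I$, has $K\le\bar K$ and $\|\theta^*\|=1$, and has the following property. Every sequence with $\theta_0=0$ and $\theta_{k+1}\in\operatorname{span}\{H_G(\theta_0),\dots,H_G(\theta_k)\}$ satisfies

$$\|\theta_n-\theta^*\|\ge\exp\!\big(-3n\,e^{-\bar K/12}\big).$$

The proofs are given in Appendices D.6 and D.7. The dimension in Proposition 6.2 may grow with $n$. The bound does not apply to methods that use the transpose or inverse of a TD matrix.

## 7 Conclusion

For a fixed sampling distribution and the greedy target policy, unique solvability of the PBE for all rewards and all discount factors up to $\gamma$ is enough for convergence. It suffices to use a large ensemble of linear Q-learners with geometrically spaced step-sizes. The condition is checked one policy at a time, and no convex averaging of AVI updates can improve on it. Behavior policies that depend on the parameter remain open, as does the design of faster ensembles for structured problems.

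## A Notations and organization

**Notations:** $[n]=\{1,\dots,n\}$, and $u_+=\max\{u,0\}$. On $\mathbb R^p$, $\|\cdot\|$ is the Euclidean norm, and on matrices it is the induced norm. For an ensemble $z=(z_1,\dots,z_N)\in(\mathbb R^p)^N$, we write $\|z\|_{\max}=\max_j\|z_j\|$ and $\bar z=\frac1N\sum_jz_j$. For a real random variable $X$, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

**Organization:** Appendix B proves the deterministic results for general maps, and Appendix C adds noise. Appendix D applies them to the PBE. Appendix E contains the examples, and Appendix F the pseudo code.

## B Fixed point problem

### B.1 Piecewise linear equations

We use the homotopy invariance and additivity of the Brouwer degree, its local constancy in the target point, and its formula at regular values (Deimling, 1985, Chapter 1).

**Lemma B.1.** Let finitely many closed convex polyhedral cones $\mathcal C_i$ with nonempty interior cover $\mathbb R^p$. Let $h:\mathbb R^p\to\mathbb R^p$ satisfy $h(x)=B_ix$ on $\mathcal C_i$, and put $\Psi_t(x)=x-th(x)$.

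Then $\Psi_t$ is a bijection for every $t\in[0,1]$ if and only if no $B_i$ has a real eigenvalue in $[1,\infty)$. In that case $h$ is $\Lambda$-Lipschitz and each $\Psi_t^{-1}$ is $L$-Lipschitz, where $\Lambda=\max_i\|B_i\|$ and $L=\max_{i,t}\|(I-tB_i)^{-1}\|$.

*Proof.* If $B_i$ has a real eigenvalue $\lambda\ge1$, then $I-B_i/\lambda$ is singular. Hence $\Psi_{1/\lambda}$ is not injective on the interior of $\mathcal C_i$.

Suppose there is no such eigenvalue. By continuity from $t=0$, we have $\det(I-tB_i)>0$ for all $i$ and $t\in[0,1]$. Also $\|\Psi_t(x)\|\ge\|x\|/L$, and $L\ge1$.

Fix $t$ and $y$, and take a ball centered at the origin with radius larger than $L\|y\|$. It contains all preimages of $y$. The homotopy $(\Psi_s)_{0\le s\le t}$ avoids $y$ on its boundary, so $\Psi_t$ has degree one at $y$. Each cone contains at most one preimage. Thus there are finitely many preimages, and their local degrees sum to one.

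We show that each local degree is at least one. Let $x\in\mathcal C_i$ be a preimage, and let $\mathcal U$ be an open ball around $x$ whose closure contains no other. The images of the boundaries of the cones lie in finitely many hyperplanes. Since $\Psi_t$ is linear and invertible on $\mathcal C_i$, there are points $x'\in\mathcal U\cap\mathcal C_i$ arbitrarily close to $x$ such that $y'=\Psi_t(x')$ avoids these hyperplanes.

Near each preimage of such a $y'$, the map $\Psi_t$ is linear with positive determinant. For $y'$ close enough to $y$,

$$\deg(\Psi_t,\mathcal U,y)=\deg(\Psi_t,\mathcal U,y')=\#\big(\mathcal U\cap\Psi_t^{-1}(y')\big)\ge1 .$$

Hence $y$ has exactly one preimage.

Finally, suppose a map is linear with norm at most $c$ on each of finitely many closed convex sets that cover $\mathbb R^p$. Subdividing a segment shows that the map is $c$-Lipschitz. Apply this to $h$ on the sets $\mathcal C_i$, and to $\Psi_t^{-1}$ on the sets $\Psi_t(\mathcal C_i)$. ∎

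### B.2 A Lyapunov function for the ensemble

Let $H:\mathbb R^p\to\mathbb R^p$. Let $M$ be symmetric positive definite, with smallest eigenvalue $m$ and largest eigenvalue $\mu$. Define $f=(f_1,\dots,f_N)$ on $(\mathbb R^p)^N$ by

$$f_j(z):=2^{-j}M\big(H(\bar z)-z_j\big). \tag{8}$$

The next lemma does not require $H$ to be piecewise linear.

**Lemma B.2.** Suppose that $H$ is $\Lambda$-Lipschitz, and that for each $t\in[0,1]$ the map $x\mapsto x-tH(x)$ is a bijection with $L$-Lipschitz inverse. Let $\theta^*$ be the fixed point of $H$, and put $z^*=(\theta^*,\dots,\theta^*)$ and $K=\max\{1,L\Lambda\}$.

If $N\ge K(56+2\log_2(\mu/m))$, then there is a function $V$, which is $N$-Lipschitz for $\|\cdot\|_{\max}$, such that for all $z$ and all $0<\alpha\le1/\mu$,

$$2^{-N}\|z-z^*\|_{\max}\le V(z)\le N\|z-z^*\|_{\max}, \tag{9}$$

$$V(z+\alpha f(z))\le(1-\alpha m2^{-N-2})\,V(z). \tag{10}$$

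*Proof.* Put $\bar q=\lfloor\log_2(\mu/m)\rfloor$, $\bar n=N+\bar q$ and $\varepsilon=2K/N$. The assumption on $N$ gives

$$\varepsilon\le\frac1{28},\qquad \frac{K\bar q}N\le\frac12,\qquad \bar n\le\frac{3N}2 .$$

Write $y=H(\bar z)$. A superscript $+$ denotes a quantity evaluated at $z+\alpha f(z)$.

**Step 1: group the components by rate.** For $0\le q\le\bar q$, let $E_q$ be the spectral projection of $M$ for the interval $(2^{-q-1}\mu,\,2^{-q}\mu]$. These orthogonal projections sum to $I$. The symmetric matrix $\tilde M=\sum_q2^qME_q$ has all its eigenvalues in $(\mu/2,\mu]$.

For $n\in[\bar n]$, define

$$J_n=\sum_qE_q,\qquad w_n=\sum_qE_qz_{n-q},\qquad e_n=J_ny-w_n=\sum_qE_q(y-z_{n-q}),$$

where these sums run over $0\le q\le\bar q$ with $n-q\in[N]$. Then

$$\bar z=\frac1N\sum_{n=1}^{\bar n}w_n,\qquad w_n^+=w_n+\alpha2^{-n}\tilde Me_n . \tag{11}$$

**Step 2: define the partial solutions.** Let $S_n=\frac1N\sum_{i\le n}J_i$ and $t_n=\min\{n,N\}/N$. On the range of $E_q$, the matrix $S_n$ acts as the scalar $\min\{N,(n-q)_+\}/N$. Hence $\|S_n-t_nI\|\le\bar q/N$.

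For $b\in\mathbb R^p$, the equation $x-S_nH(x)=b$ is equivalent to

$$x=(\mathrm{id}-t_nH)^{-1}\big(b+(S_n-t_nI)H(x)\big).$$

The right side is a contraction in $x$, with constant at most $K\bar q/N\le1/2$, and it is $L$-Lipschitz in $b$. So the equation has a unique solution, which is $2L$-Lipschitz in $b$. Define $x_n$ and $y_n$ by

$$x_n-S_nH(x_n)=\frac1N\sum_{i>n}w_i,\qquad y_n=H(x_n). \tag{12}$$

By (11),

$$\bar z-S_nH(\bar z)=\frac1N\sum_{i>n}w_i-\frac1N\sum_{i\le n}e_i .$$

Comparing this with (12) gives

$$\|y-y_n\|\le\varepsilon\sum_{i\le n}\|e_i\| . \tag{13}$$

**Step 3: define $V$.** Put

$$u_n=J_ny_n-w_n,\qquad V=\max_n2^{-n/2}\|u_n\|,\qquad W=\max_n2^{-n/2}\|e_n\| .$$

Since $\sum_{l\ge0}2^{-l/2}<7/2$, we have $\sum_{i\le n}\|e_i\|\le\frac72\,2^{n/2}W$. As $e_n-u_n=J_n(y-y_n)$, inequality (13) gives

$$\|e_n-u_n\|\le\|y-y_n\|\le\tfrac72\,\varepsilon\,2^{n/2}W . \tag{14}$$

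Therefore $|V-W|\le W/8$. In particular, $W\le\frac87V$.

**Step 4: prove (10).** Let $a_n=\alpha\mu2^{-n}$, so that $a_n\le1/2$. By (11) and (12), and since $\sum_{l\ge1}2^{-l/2}<5/2$,

$$\|y_n^+-y_n\|\le\varepsilon\sum_{i>n}a_i\|e_i\|\le\varepsilon a_nW\sum_{i>n}2^{n-i}2^{i/2}\le\tfrac52\,\varepsilon a_n2^{n/2}W . \tag{15}$$

By (11) again,

$$u_n^+=(I-\alpha2^{-n}\tilde M)u_n-\alpha2^{-n}\tilde M(e_n-u_n)+J_n(y_n^+-y_n).$$

We have $\|I-\alpha2^{-n}\tilde M\|\le1-a_n/2$ and $\|\alpha2^{-n}\tilde M\|\le a_n$. Using (14) and (15),

$$2^{-n/2}\|u_n^+\|\le\Big(1-\frac{a_n}2\Big)V+6\varepsilon a_nW\le\Big(1-\frac{a_n}4\Big)V,$$

because $6\cdot\frac1{28}\cdot\frac87<\frac14$. Finally, $a_n\ge\alpha\mu2^{-N-\bar q}\ge\alpha m2^{-N}$. This proves (10).

**Step 5: prove the Lipschitz bound and (9).** The vector

$$\frac1N\sum_{i>n}w_i=\frac1N\sum_{j=1}^N\Big(\sum_{q>n-j}E_q\Big)z_j$$

is $1$-Lipschitz in $z$, so $y_n$ is $2K$-Lipschitz. Also $w_n$ is $(\bar q+1)$-Lipschitz. Hence $V$ is Lipschitz with constant $2K+\bar q+1\le N$. At $z^*$ all $e_n$ vanish, so $W=0$ and $V=0$ there. This gives the upper bound in (9).

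For the lower bound, note that $S_{\bar n}=I$. Thus (12) gives $y_{\bar n}=\theta^*$, and (14) gives $\|y-\theta^*\|\le2^{\bar n/2}V/7$. Moreover $y-z_j=\sum_{q=0}^{\bar q}E_qe_{j+q}$, so

$$\|y-z_j\|\le\sum_{n=1}^{\bar n}\|e_n\|\le4\cdot2^{\bar n/2}V .$$

Since $N\ge56$, we conclude that $\|z-z^*\|_{\max}\le5\cdot2^{3N/4}V\le2^NV$. ∎

### B.3 Instability

**Lemma B.3.** Suppose $H(x)=\theta^*+B(x-\theta^*)$ near $\theta^*$, where $B$ has a real eigenvalue $\lambda\ge1$. Assume either of the following.

1. The matrix $M$ is a multiple of $I$, and $N$ is arbitrary.
2. The eigenvalue $\lambda$ has odd algebraic multiplicity, and $N$ is large enough.

Then $z^*=(\theta^*,\dots,\theta^*)$ is not asymptotically stable for $\dot z=f(z)$, or for the iteration $z\mapsto z+\alpha f(z)$ with $\alpha>0$.

*Proof.* For $s\ge0$, put

$$\Gamma_j(s)=(sI+2^{-j}M)^{-1}2^{-j}M,\qquad \Gamma(s)=\frac1N\sum_{j=1}^N\Gamma_j(s).$$

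Suppose $v=\Gamma(s)Bv$ for some $v\ne0$. The vectors $v_j=\Gamma_j(s)Bv$ have mean $v$ and satisfy $2^{-j}M(Bv-v_j)=sv_j$. So $s$ is a nonnegative eigenvalue of the linear part of $f$ at $z^*$. Since $f$ is affine near $z^*$, this rules out asymptotic stability for both systems. It remains to find $s\ge0$ with $\det(I-\Gamma(s)B)=0$.

If $\lambda=1$, take $s=0$. Now let $\lambda>1$. In case 1, $\Gamma(s)$ is a scalar multiple of $I$. The scalar decreases continuously from $1$ to $0$, so it takes the value $1/\lambda$.

In case 2, $\det(I-tB)$ changes sign at $t=1/\lambda$. Hence it is negative at some $t_1\in(0,1)$. For each eigenvalue $m'$ of $M$,

$$\frac1N\sum_{j=1}^N\frac1{1+2^{\,j-t_1N}/m'}\to t_1\qquad\text{as }N\to\infty .$$

So $\Gamma(2^{-t_1N})\to t_1I$, and for large $N$ the determinant is negative at $s=2^{-t_1N}$. It tends to $1$ as $s\to\infty$, so it has a positive zero. ∎

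## C Stochastic approximation

Consider the recursion

$$z_{k+1}=z_k+\alpha_k\big(f(z_k)+\xi_k\big),\qquad \mathbb E[\xi_k\mid\mathcal F_k]=0, \tag{16}$$

where $\mathcal F_k$ is generated by $z_0,\xi_0,\dots,\xi_{k-1}$. Here the subscript denotes time.

**Lemma C.1 (Borkar and Meyn, 2000).** Assume the following.

1. The map $f$ is globally Lipschitz, and $f_\infty(z)=\lim_{c\to\infty}f(cz)/c$ exists.
2. The origin is GAS for $\dot z=f_\infty(z)$, and $z^*$ is GAS for $\dot z=f(z)$.
3. For some $C_0$, we have $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le C_0(1+\|z_k\|^2)$.
4. The step-sizes are as in Theorem 4.2.

Then $z_k\to z^*$ with probability one.

For a growing ensemble we need a bound with explicit dependence on $N$.

**Lemma C.2.** In the setting of Lemma B.2, run (16) for $\tau$ steps with a constant step-size $\alpha\le1/\mu$. Put

$$U_k=\alpha\sum_{i<k}\xi_i,\qquad U=\max_{k\le\tau}\|U_k\|_{\max},\qquad c=m2^{-N-2},\qquad \ell=\mu(1+\Lambda).$$

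Then for all $k\le\tau$,

$$\|z_k-z^*\|_{\max}\le N2^Ne^{-\alpha ck}\|z_0-z^*\|_{\max}+\Big(1+\frac{N2^N\ell}c\Big)U .$$

*Proof.* The map $f$ is $\ell$-Lipschitz for $\|\cdot\|_{\max}$. The sequence $\tilde z_k=z_k-U_k$ satisfies

$$\tilde z_{k+1}=\tilde z_k+\alpha f(\tilde z_k)+\alpha\big(f(z_k)-f(\tilde z_k)\big).$$

By (10) and the Lipschitz property of $V$,

$$V(\tilde z_{k+1})\le(1-\alpha c)V(\tilde z_k)+\alpha N\ell U .$$

Hence $V(\tilde z_k)\le e^{-\alpha ck}V(z_0)+N\ell U/c$. Now apply (9) and $\|z_k-\tilde z_k\|_{\max}\le U$. ∎

## D Omitted proofs in main manuscript

By Assumption 2.1, the vector $\Phi^\top DR$ takes every value in $\mathbb R^p$ as the reward varies. In particular, every point of $\mathbb R^p$ solves (1) for some reward. We use these two facts repeatedly.

### D.1 Proof of Theorem 3.2

Let $h(\theta)=H_M(\theta)-H_M(0)$, so that $h(\theta)=B_\pi\theta$ on $\mathcal C_\pi$. Put $\Psi_t=\mathrm{id}-th$.

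For $M=G$, we have $B_\pi=A_\pi$. The PBE with discount factor $t\gamma$ reads $\Psi_t(\theta)=G^{-1}\Phi^\top DR$.

For $M=I$, we have $B_\pi=I+T_\pi$. Equation (2) reads $\Psi_t(\theta)=t\,\Phi^\top DR$, with $t=1/(1+\eta)$.

Since $\Psi_0$ is the identity, in both cases the stated solvability property says that $\Psi_t$ is a bijection for all $t\in[0,1]$. Lemma B.1 completes the proof. ∎

The map $\mathrm{id}-tH_M$ differs from $\Psi_t$ by a constant. So, under the relevant condition, Lemma B.1 also shows that $H_M$ satisfies the assumptions of Lemma B.2, with the constants of Section 4.1.

### D.2 Proof of Proposition 3.5

Fix $\pi\in\Omega_\Phi$. Choose a reward for which an interior point of $\mathcal C_\pi$ solves (1). A GAS equilibrium is the only equilibrium, so it must be this point. Near it, AVI and the Q-learning ODE are affine, with linear parts $A_\pi$ and $T_\pi$. Asymptotic stability gives the stated spectral properties. These imply (A) and (T), respectively. ∎

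### D.3 Proof of Lemma 4.1 and Theorem 4.2

The ODE (5) is $\dot z=f(z)$, with $f$ from (8) and $H=H_M$. Along a solution, $z(t+\alpha)=z(t)+\alpha f(z(t))+o(\alpha)$. Since $V$ is Lipschitz, (10) shows that the upper right derivative of $V(z(t))$ is at most $-m2^{-N-2}V(z(t))$. Integrating and using (9) proves Lemma 4.1.

For Theorem 4.2, write (3) and (4) in the common form

$$\theta^{(j)}_{k+1}=\theta^{(j)}_k+2^{-j}\alpha_k\Big(\phi_k(Y_k-\phi_k^\top\bar\theta_k)-M_k(\theta^{(j)}_k-\bar\theta_k)\Big),$$

where $M_k=\phi_k\phi_k^\top$ or $M_k=I$. The conditional mean of the expression in the large parentheses is

$$F(\bar\theta_k)-M(\theta^{(j)}_k-\bar\theta_k)=M\big(H_M(\bar\theta_k)-\theta^{(j)}_k\big).$$

So $z_k=(\theta^{(1)}_k,\dots,\theta^{(N)}_k)$ satisfies (16). Features and rewards are bounded. Hence there is a constant $\sigma$, independent of $N$, such that the $j$-th block of the noise satisfies

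$$\|\xi^{(j)}_k\|\le2^{-j}\sigma\big(1+\|z_k-z^*\|_{\max}\big). \tag{17}$$

The field $f$ is Lipschitz, and $f_\infty$ is the field of the same problem with zero reward. The conditions and $N_0$ do not depend on the reward, so Lemma 4.1 applies to both $f$ and $f_\infty$. Lemma C.1 completes the proof. ∎

### D.4 Proof of Theorem 4.3

Let $\Delta_n$ be the $L^2$ norm of the error $\|z-z^*\|_{\max}$ at the start of stage $n$. Let $Z_n$ be the $L^2$ norm of the largest error during that stage, including both endpoints. These numbers are finite, because each iterate takes finitely many values.

For all large $n$, we have $N:=N_n\ge N_0$ and $\alpha=4^N2^{-n}\le1/\mu$. So Lemma C.2 applies with $\tau=2^n$.

By (17), the Euclidean norm of the whole vector $\xi_k$ is at most $\sigma(1+\|z_k-z^*\|_{\max})$. Doob's inequality and orthogonality of martingale increments give

$$\|U\|_{L^2}\le2\alpha\sqrt\tau\,\sigma(1+Z_n)=2\sigma4^N2^{-n/2}(1+Z_n).$$

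Put

$$\epsilon_n:=\Big(1+\frac{4N4^N\ell}m\Big)2\sigma4^N2^{-n/2}=2^{-n/2+O(\sqrt n)} .$$

We have $\alpha c\tau=m2^{N-2}$, and replacing all learners by their mean does not increase the error. Lemma C.2 therefore gives

$$Z_n\le N2^N\Delta_n+\epsilon_n(1+Z_n),\qquad \Delta_{n+1}\le N2^Ne^{-m2^{N-2}}\Delta_n+\epsilon_n(1+Z_n).$$

For large $n$ we have $\epsilon_n\le1/2$. The first inequality then yields

$$Z_n\le2N2^N\Delta_n+2\epsilon_n . \tag{18}$$

Substituting this into the second,

$$\Delta_{n+1}\le N2^N\big(e^{-m2^{N-2}}+2\epsilon_n\big)\Delta_n+2\epsilon_n .$$

The coefficient of $\Delta_n$ tends to zero, so eventually $\Delta_{n+1}\le\frac12\Delta_n+2\epsilon_n$. Since $\frac12<2^{-1/2}$, iterating gives $\Delta_n\le2^{-n/2+O(\sqrt n)}$. By (18), $Z_n$ satisfies a bound of the same form.

Step $k$ belongs to a stage $n=\log_2k+O(1)$. This proves the mean square bound, after enlarging $C$ to cover the early stages.

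By Markov's inequality, the largest error in stage $n$ exceeds $nZ_n$ with probability at most $n^{-2}$. The Borel–Cantelli lemma gives the almost sure bound. ∎

### D.5 Proof of Theorems 5.1 and 5.2

Iteration (6) is $z\mapsto z+f(z)$, where (8) is used with $H=H_G$ and $M=I$. So Theorem 5.1 follows from (9) and (10) with $\alpha=1$.

By Theorem 3.2, item 1 of Theorem 5.2 is condition (A). Replacing $\Phi$ by $\Phi S$ preserves $\Omega_\Phi$ and replaces $A_\pi$ by $S^{-1}A_\pi S$. Thus (A) does not depend on the basis. It implies item 2 by Theorem 5.1, and item 3 by Lemma 4.1.

Suppose (A) fails at a policy $\pi$. Choose a reward for which an interior point of $\mathcal C_\pi$ solves (1). By case 1 of Lemma B.3, the corresponding fixed point of (6) is not asymptotically stable for any $N$. So there is no GAS fixed point, and item 2 fails.

For the features $\Phi G^{-1/2}$, the Gram matrix is $I$. The same argument then applies to the ODE of (3), so item 3 fails.

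The statement about (T) follows in the same way from Lemmas 4.1 and B.3, with $M=I$ and $B=I+T_\pi$. ∎

### D.6 Proof of Proposition 6.1

Let $A_\pi v=\lambda v$, where $\pi\in\Omega_\Phi$, $\lambda\ge1$ and $v\ne0$. Let $\mathcal U$ be the interior of $\mathcal C_\pi$, and choose a reward for which some $\theta^*\in\mathcal U$ solves (1). Start at $\theta_0=\theta^*+c_0v$ with a small $c_0>0$.

Whenever $\theta^*+cv\in\mathcal U$, we have $H_G(\theta^*+cv)=\theta^*+\lambda cv$. By induction, a sequence that satisfies (7) and stays in $\mathcal U$ has the form $\theta_k=\theta^*+c_kv$ with $c_k\ge c_0$. It does not converge to $\theta^*$. ∎

### D.7 Proof of Proposition 6.2

We use the standard reduction of Krylov methods to polynomial approximation (Driscoll et al., 1998). Let $\delta=6/\bar K\le1/2$, and define the compact set

$$\mathcal Z=\{\zeta\in\mathbb C:|\zeta|\le2\}\setminus\{\zeta:\operatorname{Re}\zeta>1-\delta,\ |\operatorname{Im}\zeta|<\delta\}.$$

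Its distance from $[1,\infty)$ is at least $\delta$. So for $\zeta\in\mathcal Z$ and $t\in[0,1]$,

$$|1-t\zeta|\ge\max\{t\delta,\,1-2t\}\ge\delta/3 . \tag{19}$$

**Step 1: a bound for polynomials.** Let $g$ be a real polynomial of degree at most $n$ with $g(1)=1$, and let $\beta=\max_{\mathcal Z}|g|$. The set $\mathcal Z$ contains the disk $|\zeta|\le1/2$. The maximum principle for $g(\zeta)/\zeta^n$ outside this disk gives $|g|\le4^n\beta$ on $|\zeta|\le2$.

Consider the rectangle $1-\delta\le\operatorname{Re}\zeta\le3/2$, $|\operatorname{Im}\zeta|\le\delta$. It lies in $|\zeta|\le2$, and its left, upper and lower sides lie in $\mathcal Z$. The harmonic function

$$\omega(\zeta)=2\operatorname{Re}\,e^{(\zeta-3/2)/\delta}$$

is nonnegative on the rectangle. On the right side it is at least $2\cos1>1$. Hence $\log|g|\le\log\beta+(n\log4)\,\omega$ on the boundary. Since $\log|g|$ is subharmonic, the same bound holds at $\zeta=1$. Using $2\log4<3$, we obtain

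$$\beta\ge\beta_0:=\exp\!\big(-3n\,e^{-1/(2\delta)}\big).$$

**Step 2: one measure for all polynomials.** The function $\int|g|^2d\nu$ is convex and continuous in $g$. It is linear and weakly continuous in the probability measure $\nu$ on $\mathcal Z$, and these measures form a compact convex set. By the minimax theorem (Sion, 1958), there is a $\nu$ with $\int|g|^2d\nu\ge\beta_0^2$ for all admissible $g$.

These integrals depend on finitely many moments of $\nu$. By Carathéodory's theorem, we may take $\nu$ to have finitely many atoms $\zeta_l$, with masses $\nu_l$.

**Step 3: the problem.** Let $A$ be block diagonal, where block $l$ is the real $2\times2$ matrix of multiplication by $\zeta_l$. Let block $l$ of $\theta^*$ be $(\sqrt{\nu_l},0)$, and put $b=(I-A)\theta^*$.

Lemma E.1 gives a problem with one action and $H_G(\theta)=b+A\theta$. By (19), it satisfies (A), with $L\le3/\delta$ and $\Lambda\le2$. So $K\le\bar K$.

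By induction, $\theta_n\in\operatorname{span}\{b,Ab,\dots,A^{n-1}b\}$. Hence $\theta^*-\theta_n=g(A)\theta^*$ for an admissible $g$, and

$$\|\theta^*-\theta_n\|^2=\sum_l\nu_l|g(\zeta_l)|^2\ge\beta_0^2 .$$

Since $1/(2\delta)=\bar K/12$, this is the claimed bound. ∎

## E MDP examples

**Lemma E.1.** Fix $\gamma\in(0,1)$, a finite action set $\mathcal A$, a vector $b\in\mathbb R^p$, signs $\varsigma_i\in\{-1,1\}$, and vectors $v_{i,a}\in\mathbb R^p$ for $i\in[p]$ and $a\in\mathcal A$. There are an MDP, features and a distribution satisfying Assumption 2.1 such that $G=cI$ for some $c>0$ and

$$[H_G(\theta)]_i=b_i+\varsigma_i\max_{a\in\mathcal A}v_{i,a}^\top\theta .$$

*Proof.* Use a state $0$ and states $i,i',i''$ for $i\in[p]$. Under every action, state $i$ moves to $i'$ with reward $2\varsigma_ib_i$. Every other state moves to $0$ with reward zero.

Choose $\epsilon>0$ so small that $X=\epsilon(2/\gamma)^2\sum_{i,a}v_{i,a}v_{i,a}^\top$ has norm less than one. Define the features as follows.

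- $\phi(0,a)=0$.
- $\phi(i,a)$ is $\varsigma_i$ times the $i$-th unit vector.
- $\phi(i',a)=(2/\gamma)v_{i,a}$.
- $\phi(i'',a)$ is the $i$-th column of $(I-X)^{1/2}$.

Give each pair $(i',a)$ weight $\epsilon$ and every other pair weight $1/|\mathcal A|$. Normalize these weights to obtain $d$.

Before normalization, the Gram matrix is $I+X+(I-X)=2I$. For $\theta\in\mathcal C_\pi$, the $i$-th entry of $\Phi^\top D(R+\gamma P\Pi_\pi\Phi\theta)$ is $2b_i+2\varsigma_i\max_av_{i,a}^\top\theta$. The normalization cancels in $H_G$. ∎

For these problems, $T_\pi=c(A_\pi-I)$. So (A) and (T) coincide, and the Q-learning ODE is $\dot\theta=c(H_G(\theta)-\theta)$. All three examples below have zero reward.

**Example E.2 (AVI evaluates every policy but diverges).** Take two actions, $p=2$, and

$$H_G(x,y)=0.9\,\big(\max\{-x/2,\,-2x\}-y,\ x\big).$$

The two AVI matrices have determinant $0.81$ and traces $-0.45$ and $-1.8$. Both have spectral radius $0.9$, so (A) holds. However, AVI maps

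$$(0,1)\mapsto(-0.9,\,0)\mapsto(1.62,\,-0.81)\mapsto(0,\,1.458).$$

By positive homogeneity, AVI diverges from $(0,1)$. The joint spectral radius of the two matrices therefore exceeds one.

**Example E.3 (TD-learning evaluates every policy but Q-learning is unstable).** Carmona et al. (2006) construct a continuous vector field on $\mathbb R^3$ that is linear with a Hurwitz matrix on each side of a plane through the origin, and for which the origin is unstable. Such a field has the form $g(\theta)=C\theta+v|u^\top\theta|$.

Lemma E.1 realizes $H_G(\theta)=\theta+g(\theta)$ with two actions. Every TD matrix of a greedy policy is Hurwitz, so (T) holds. The Q-learning ODE is $\dot\theta=c\,g(\theta)$, which is unstable.

**Example E.4 (Both algorithms fail although $\gamma^*=\infty$).** Fix any $\gamma_0\in(0,1)$. At this discount factor, realize $H_G(\theta)=A\theta$ with

$$A=\begin{bmatrix}2&-2\\2&2\end{bmatrix}.$$

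At discount factor $\gamma$, the AVI matrix has eigenvalues $(\gamma/\gamma_0)(2\pm2\mathrm i)$. They are never real, so (A) holds for every $\gamma\in(0,1)$. For $\gamma\ge\gamma_0$, their real parts are at least $2$. Hence AVI, every damped version of AVI with a fixed weight, and the Q-learning ODE diverge from every nonzero initial point.

## F Pseudo code

**Algorithm 1: Ensemble Q-learning without tuning parameters**

1. Choose any $\bar\theta_0\in\mathbb R^p$ and set $k=0$.
2. For each stage $n=1,2,\dots$:
   1. Set $N=\lceil\sqrt n\,\rceil$ and $\alpha=4^N2^{-n}$.
   2. Set $\theta^{(j)}_k=\bar\theta_k$ for all $j\in[N]$.
   3. Repeat $2^n$ times:
      - Observe $(s_k,a_k,r_k,s_k')$ and compute $Y_k$ from $\bar\theta_k$.
      - Update every learner by (3), or by (4) in the regularized version, with $\alpha_k=\alpha$.
      - Set $\bar\theta_{k+1}=\frac1N\sum_j\theta^{(j)}_{k+1}$ and increase $k$ by one.
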